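\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}

\title{Pareto Optimal Cake-Cutting with Single-Peaked Preferences and a Common Slope: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bko} showed that, when single-peaked value densities have a common slope and every part of the cake is desired by someone, the Pareto optimal allocations are exactly the non-wasteful and peak-preserving ones. We give a short, self-contained proof in which both directions follow from one inequality between two agents. Necessity takes a single swap. Sufficiency follows by applying the inequality to the cake held jointly by the first $i$ agents. It needs neither a sorting procedure nor the existence of a Pareto optimal improvement.
\end{abstract}

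\section{Introduction}

Checking that a division of a cake is efficient means ruling out every reallocation, however many agents and fragments it involves. For some preferences, a look at the division is enough. \citet{ww} studied single-peaked valuations, whose densities fall linearly on both sides of a favourite point. When all densities fall at the same rate and the peaks are distinct, \citet[Proposition 2]{bko} found that efficiency amounts to two conditions: nobody holds cake that she does not value, and the agents hold intervals in the order of their peaks.

Their proof of necessity recuts two adjacent intervals and compares the areas of two polygons. The comparison is made for one position of the intervals relative to the peaks, and the other positions are left to symmetry. For sufficiency, they replace a dominating allocation by a Pareto optimal one, apply necessity to it, and compare the two lists of cuts. The replacement is justified by a remark about trading, which needs a termination or compactness argument to be complete. The closest later work that we know of is by \citet[Section 6 of the arXiv version]{br}, who study densities with monotone likelihood ratios. They sort an arbitrary division by repeated exchanges, and then deduce that ordered connected allocations are Pareto optimal. Their densities must be positive on the whole cake, so waste does not arise and their result does not cover the present one.

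In this note, we prove the characterization without sorting or optimizing the dominating allocation. An exchange of commonly desired cake for cake further to the right, if acceptable to one agent, is strictly profitable for an agent with a later peak (Proposition \ref{prop:trade}). Each direction of the characterization takes one application of this fact (Proposition \ref{prop:main}), and coinciding peaks reduce to distinct ones (Proposition \ref{prop:ties}). The two-agent fact is a form of a classical inequality, and the use of an exchange for necessity comes from the papers above. Our main contribution is the direct argument for sufficiency.\footnote{The threshold argument in Proposition \ref{prop:trade} is that of \citet{np}. Monotone likelihood ratios for translates of a log-concave density are well known, and are used by \citet{br}. Comparing the union of the first $i$ parts of a partition with an initial interval is a device from the theory of monotone decision procedures \citep{kr}; see also \citet{bcs}. In economic terms, the ordering is one of comparative advantage \citep[e.g.][]{costinot}. No result from these papers is assumed below.}

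\section{Model}

Agents $1,\ldots,n$ share the cake $[0,1]$. A \emph{piece} is a finite union of subintervals. Agent $i$ values a piece $P$ at $V_i(P)=\int_P v_i(x)\,dx$, where
\[
v_i(x)=\max\{0,\;h_i-k|x-p_i|\}.
\]
Here $p_i\in[0,1]$ is her peak, the slope $k>0$ is common to all agents, and the height $h_i$ is such that $V_i([0,1])=1$. Heights may differ, because the ends of the cake may truncate some of the triangles. Until Section \ref{sec:ties}, the peaks are distinct and indexed so that $p_1<\cdots<p_n$.

Let $U_i=\{x\in[0,1]:v_i(x)>0\}$. As in \citet{bko}, the sets $U_i$ cover the cake. Relations between pieces are understood up to finitely many points, so a nonempty piece has positive length.\footnote{This convention is implicit in the original statement, since reassigning a single point affects no utility.}

An \emph{allocation} $X=(X_1,\ldots,X_n)$ partitions the cake into pieces, some of which may be empty. An allocation $Y$ \emph{dominates} $X$ if $V_i(Y_i)\ge V_i(X_i)$ for every $i$, with at least one strict inequality. We call $X$
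\begin{itemize}
\item \emph{Pareto optimal} if no allocation dominates it;
\item \emph{non-wasteful} if $X_i\subseteq U_i$ for every $i$;
\item \emph{peak-preserving} if there are cuts $0=c_0\le c_1\le\cdots\le c_n=1$ with $X_i=[c_{i-1},c_i]$ for every $i$.
\end{itemize}
Every wasteful allocation is dominated by a non-wasteful one: hand each wasted point to the first agent who values it.

\section{Results}

Let $a_i=p_i-h_i/k$ and $b_i=p_i+h_i/k$ be the feet of agent $i$'s triangle, which may lie outside the cake. Then $U_i=(a_i,b_i)\cap[0,1]$ and
\[
v_i(x)=k\max\{0,\;\min\{x-a_i,\;b_i-x\}\}.
\]
None of the intervals $(a_i,b_i)$ contains another. Otherwise one density would lie weakly below another; being continuous with equal integrals, the two would coincide and have the same peak. The endpoints are therefore ordered like the midpoints $p_i$:
\begin{equation}\label{eq:order}
a_1<\cdots<a_n \qquad\text{and}\qquad b_1<\cdots<b_n.
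\end{equation}
In particular, the cake desired by both of two agents $i<j$ is the part lying in $(a_j,b_i)$. Our first Proposition compares their views of an exchange there.

\begin{proposition}\label{prop:trade}
Let $i<j$, and let $A,B\subseteq(a_j,b_i)$ be pieces, not both empty, with $A$ to the left of $B$. If $V_i(B)\ge V_i(A)$, then $V_j(B)>V_j(A)$.
\end{proposition}

\begin{proof}
On $U_i\cap U_j$, the ratio $v_j(x)/v_i(x)$ equals
\[
1-\frac{a_j-a_i}{x-a_i},\qquad \frac{x-a_j}{b_i-x},\qquad 1+\frac{b_j-b_i}{b_i-x}
\]
for $x\le p_i$, for $p_i\le x\le p_j$, and for $x\ge p_j$, respectively. By \eqref{eq:order}, it is strictly increasing.

The piece $B$ is nonempty, for otherwise $V_i(A)>0=V_i(B)$. Let $\lambda\ge0$ be the infimum of the ratio on $B$. Then $v_j\le\lambda v_i$ on $A$, and $v_j>\lambda v_i$ on $B$ except at one point at most. Hence
\[
V_j(B)>\lambda V_i(B)\ge\lambda V_i(A)\ge V_j(A).\qedhere
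\]
\end{proof}

We now obtain the characterization. The idea behind sufficiency is that, once a Pareto improvement departs from a peak-preserving allocation, each successive agent passes a deficit on to her right-hand neighbour, and the last agent has nobody to pass it to.

\begin{proposition}[\citealp{bko}]\label{prop:main}
With a common slope and distinct peaks, the Pareto optimal allocations are exactly those that are non-wasteful and peak-preserving.
\end{proposition}

\begin{proof}
First, let $X$ be Pareto optimal, and hence non-wasteful. Read its intervals from left to right. If the owners' indices never decrease, $X$ is peak-preserving. Otherwise, for some $i<j$, a nonempty interval $A\subseteq X_j$ lies to the left of a nonempty interval $B\subseteq X_i$. Non-wastefulness puts $A$ to the right of $a_j$ and $B$ to the left of $b_i$, so both lie in $(a_j,b_i)$. Shorten one of them, if necessary, so that $V_i(A)=V_i(B)>0$. Swapping $A$ and $B$ leaves $i$ indifferent and, by Proposition \ref{prop:trade}, strictly benefits $j$. This is a contradiction.

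Second, let $X$ be non-wasteful and peak-preserving, with cuts $c_0,\ldots,c_n$. Suppose that $Y$ dominates $X$. After reassigning any wasted cake, we may take $Y$ to be non-wasteful. Put $S_i=Y_1\cup\cdots\cup Y_i$, and consider the indices $i$ for which
\begin{equation}\label{eq:ahead}
S_i\ne[0,c_i]\qquad\text{and}\qquad V_i(S_i)\ge V_i([0,c_i]).
\end{equation}
The first index with $Y_i\ne X_i$ is one of them, because the earlier pieces agree and $V_i(Y_i)\ge V_i(X_i)$. Let $i$ be the largest index satisfying \eqref{eq:ahead}. Since $S_n=[0,1]$, we have $i<n$.

The piece $A=[0,c_i]\setminus S_i$ lies to the left of $B=S_i\setminus[0,c_i]$. By \eqref{eq:ahead}, they are not both empty and $V_i(B)\ge V_i(A)$. Each point of $A\cup B$ belongs to an agent with index at most $i$ in one of the two allocations, and to an agent with index at least $i+1$ in the other. Both agents value it, so it lies in $(a_{i+1},b_i)$ by \eqref{eq:order}. Proposition \ref{prop:trade} gives $V_{i+1}(B)>V_{i+1}(A)$, that is,
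\[
V_{i+1}(S_i)>V_{i+1}([0,c_i]).
\]
Adding $V_{i+1}(Y_{i+1})\ge V_{i+1}([c_i,c_{i+1}])$ yields
\[
V_{i+1}(S_{i+1})>V_{i+1}([0,c_{i+1}]).
\]
Thus $i+1$ also satisfies \eqref{eq:ahead}, contrary to the choice of $i$.
\end{proof}

Truncated triangles, empty pieces and cuts at which a density vanishes need no separate treatment. Moreover, the second half of the proof does not use the first, and it never counts the intervals of $Y$. If sets are identified up to measure zero, the same argument shows that $X$ is undominated among all measurable partitions of the cake.

\section{Agents who share a peak}\label{sec:ties}

\citet{bko} remark in a footnote that their results carry over to coinciding peaks. For completeness, we derive this case too. Call the set of agents with a given peak a \emph{group}, and call the union of its members' pieces the group's \emph{share}.

\begin{proposition}\label{prop:ties}
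With a common slope and arbitrary peaks, an allocation is Pareto optimal exactly when it is non-wasteful and the groups' shares are consecutive, possibly empty, intervals in the order of their peaks.
\end{proposition}

\begin{proof}
By normalization, the members of a group have the same height, and so the same density. Treat each group as one agent with that density. An allocation $X$ then induces an allocation $\bar X$ of shares, which is non-wasteful exactly when $X$ is. By Proposition \ref{prop:main}, it suffices to show that $X$ is dominated exactly when $\bar X$ is.

If $Y$ dominates $X$, summing utilities within groups shows that $\bar Y$ dominates $\bar X$. Conversely, suppose that $Z$ dominates $\bar X$. Move a knife across each group's share in $Z$, giving every member but the last exactly her utility under $X$, and giving the last member the remainder. The resulting allocation dominates $X$.
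\end{proof}

\section{Conclusion}

The characterization of \citet{bko} rests on two features of triangular densities with a common slope and distinct peaks: their supports are ordered intervals, and the ratio of a later density to an earlier one increases strictly where both are positive. Given these, one swap proves necessity, and one comparison between neighbouring agents proves sufficiency.

\end{document}
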